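# A Short Proof of Low-rank Matrix Recovery under Local Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhou and Liang showed that Principal Component Pursuit (PCP) exactly recovers a low-rank matrix from dense, non-uniform random errors, provided that each entry stays clean with a probability dictated by its local coherence. We give a short, elementary proof of their theorem that needs no dual certificate and no matrix concentration inequality. The growth of the objective is bounded below by a norm minus a random fluctuation, and the fluctuation is compared, one entry at a time, with a linear form in independent signs. The argument treats random and fixed error signs together. It also improves the factor $\log n$ in the hypothesis to $\sqrt{\log n}$, which is the best possible order for the prescribed regularization parameter.

## 1 Introduction

Robust Principal Component Analysis (PCA) asks for the two summands of an observed real $n\times n$ matrix $M=L+S$, where $L$ has low rank $r$ and $S$ consists of gross errors at unknown positions. The standard convex approach [1, 2] is

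$$\text{PCP:}\qquad \underset{L',S'}{\text{minimize}}\quad \|L'\|_*+\lambda\|S'\|_1\qquad\text{subject to}\quad L'+S'=M. \tag{1}$$

We say that PCP *succeeds* if $(L,S)$ is its unique minimizer.

Zhang, Zhou and Liang [3] let each entry have its own corruption probability $\rho_{ij}$, and related it to a local coherence parameter $\mu_{ij}$ of $L$. Their main theorem [3, Theorem 1] concerns errors with random signs. It states that if

$$1-\rho_{ij}\ge\max\Big\{C_0\sqrt{\frac{\mu_{ij}r}{n}}\,\log n,\ \frac1{n^3}\Big\}\qquad\text{for all } i,j, \tag{2}$$

with $C_0$ a large constant, then PCP with $\lambda=1/(32\sqrt{n\log n})$ succeeds with probability at least $1-cn^{-10}$.

Their proof reduces recovery to the near-isometry of a sampling operator and the existence of an approximate dual certificate. It builds the certificate by the golfing scheme, from about $5\log n$ batches of clean entries. Each step needs concentration estimates in the Frobenius norm, the spectral norm and a weighted maximum norm.

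**Our Contribution.** We prove the theorem directly from the objective in (1), in three steps.

- Perturbing $L$ by $H$ raises the objective by at least $\lambda\big(N(H)/2-X(H)\big)$. Here $N$ is a deterministic norm and $X(H)$ is a sum of independent terms, one for each entry.
- A one-variable convexity argument replaces $X(H)$ by $2\langle R,H\rangle$, where $R$ is a matrix of independent signs.
- Hölder's inequality bounds $\langle R,H\rangle/N(H)$ by the largest of finitely many scalar sums of signs. These are controlled by $\cosh x\le e^{x^2/2}$.

The whole proof is contained in Section 3 and Appendix A, and it imports no result from the recovery literature. The fixed sign theorem [3, Theorem 2] comes out of the same lines, without elimination or derandomization. The extension to partial observation [3, Theorem 3] is treated separately in Appendix B, where we do use Bernstein's inequality.

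**Related Work.** Exact recovery by PCP from uniformly located errors was proved by Candès, Li, Ma and Wright [1], and was developed further for dense errors and missing entries in [4, 5, 6]. All of these proofs build a certificate with the golfing scheme of Gross [7], and [3] follows the version of Li [6]. For matrix completion without errors, Hariri [8] and Yan et al. [9] recently reached the optimal sampling rate. They replace golfing by certificates built from the whole sample, analyzed through trace moments and U-statistics respectively.

Our tools come from empirical process theory. Lemma 1 below is a variant of the symmetrization and contraction inequalities, and its coordinate-by-coordinate proof is modeled on that of Ledoux and Talagrand [10, Theorem 4.12]. Such inequalities give recovery proofs without certificates for generic random measurements [11]. They also give error bounds for nuclear-norm penalized regression with the absolute loss, as in Elsener and van de Geer [12].

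The closest argument we know in robust PCA is due to Gong, Lai and Ma [13]. They reduce local optimality for a nonconvex factorized objective to a bound on an empirical process over the $\ell_1$ sphere of the tangent space. They obtain that bound by chaining, for corruption probability $O(1/\log n)$ and rank $O(\sqrt{n/\mu}/\log n)$, where $\mu$ is the global coherence. What we add to these ideas is the norm $N$ on the whole matrix space. With this normalization, contraction alone yields exact recovery throughout the range (2).

## 2 Main Result

### 2.1 Problem Statement

Let $n\ge2$, and fix a matrix $L$ of rank $r\ge1$ with compact singular value decomposition $L=U\Sigma V^*$. The events $\{S_{ij}\ne0\}$ are independent and have probabilities $\rho_{ij}$. In the *random sign model*, the nonzero entries of $S$ receive independent fair signs. In the *fixed sign model*, each position has a sign prescribed in advance. The magnitudes of the errors are arbitrary in both models.

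We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, nuclear, Frobenius and entrywise $\ell_1$ norms, and $\langle A,B\rangle=\operatorname{trace}(A^*B)$. On vectors, $\|\cdot\|$ is the Euclidean norm. For real $x$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Logarithms are natural.

### 2.2 Main Theorems

The local coherence parameters of [3] are

$$\mu_{0ij}=\frac{n}{2r}\big(\|U^*e_i\|^2+\|V^*e_j\|^2\big),\qquad \mu_{1ij}=\frac{n^2}{r}[UV^*]_{ij}^2,\qquad \mu_{ij}=\max\{\mu_{0ij},\mu_{1ij}\}.$$

**Theorem 1.** *In the random sign model, put $p_{ij}=1-\rho_{ij}$ and suppose that*

$$p_{ij}>64\sqrt{\frac{\mu_{ij}\,r\log n}{n}}\qquad\text{for all } i,j. \tag{3}$$

*Then PCP with $\lambda=1/(32\sqrt{n\log n})$ succeeds with probability at least $1-3n^{-14}$.*

**Theorem 2.** *In the fixed sign model, the same conclusion holds if (3) is satisfied with $p_{ij}=1-2\rho_{ij}$.*

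Condition (2) with $C_0\ge80$ implies (3). Where $\mu_{ij}>0$, this is because $80\log n>64\sqrt{\log n}$. Where $\mu_{ij}=0$, it is because $n^{-3}>0$. Thus Theorem 1 contains [3, Theorem 1], and in the same way Theorem 2 contains [3, Theorem 2].

For this $\lambda$, the constant 64 cannot be replaced by 31. Take $n$ large and let $L$ be the all-ones matrix, so that $r=\mu_{ij}=1$. Let the errors have magnitude one and random signs, with $p_{ij}=p=31.5\sqrt{\log n/n}$. Then $\|M\|_1-\|S\|_1$ is a sum of $n^2$ independent $\pm1$ variables of mean $p$. By Chebyshev's inequality, with probability tending to one this sum is below $32n^{3/2}\sqrt{\log n}=\|L\|_*/\lambda$. In that event $(0,M)$ has a smaller objective than $(L,S)$.

### 2.3 Extension to Partial Observation

Suppose now that each position belongs to the observed set $O$ with probability $\alpha_{ij}$. An observed entry is corrupted with probability $\rho_{ij}$, by an error with a fair random sign. Different positions are independent, and $S$ vanishes outside $O$. Let $\mathcal P_O$ set the entries outside $O$ to zero, and let $\circ$ denote the entrywise product. The next statement is [3, Theorem 3] with an explicit constant in the hypothesis.

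**Theorem 3.** *Suppose that $\alpha_{ij}\ge(\log^2n)/n$ and $\sqrt{\alpha_{ij}}\,(1-\rho_{ij})\ge2\sqrt{\mu_{ij}r/n}\,\log n$ for all $i,j$. Put $\Lambda_{ij}=1/(\sqrt{\alpha_{ij}n}\,\log n)$. Then, with probability at least $1-cn^{-10}$ for an absolute constant $c$, the pair $(L,S)$ uniquely minimizes $\|L'\|_*+\|\Lambda\circ S'\|_1$ subject to $\mathcal P_OL'+S'=\mathcal P_OL+S$.*

## 3 Proof of Theorems 1 and 2

All that we use about either model is that the variables $\operatorname{sgn}(S_{ij})$ are independent and satisfy

$$\mathbb P(S_{ij}>0)\le\frac{1-p_{ij}}2,\qquad \mathbb P(S_{ij}<0)\le\frac{1-p_{ij}}2. \tag{4}$$

Define the complementary orthogonal projections $\mathcal P_{T^\perp}H=(I-UU^*)H(I-VV^*)$ and $\mathcal P_TH=H-\mathcal P_{T^\perp}H$. Throughout, $R$ is an $n\times n$ matrix of independent fair signs.

### 3.1 Key Properties

We need a comparison inequality, a scalar tail bound and three standard facts of linear algebra. Their proofs are in Appendix A.

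**Lemma 1.** *Let $K\subset\mathbb R^m$ be nonempty and bounded, and let $\theta\in\mathbb R$. Let $(a_k,b_k)$, $1\le k\le m$, be independent random pairs with $\mathbb Ea_k\le0$, $\mathbb Eb_k\le0$ and $|a_k|,|b_k|\le\gamma_k$, where the $\gamma_k$ are constants. If $\varepsilon_1,\dots,\varepsilon_m$ are independent fair signs, then*

$$\mathbb E\Big[\sup_{h\in K}\sum_k(a_kh_k^++b_kh_k^-)-\theta\Big]^+\le\mathbb E\Big[\sup_{h\in K}\sum_k\gamma_k\varepsilon_kh_k-\theta\Big]^+.$$

**Lemma 2.** *If $t\ge1$ and $A$ is a fixed matrix with $\|A\|_F^2\le1/(64t)$, then $\mathbb E\,[8\langle R,A\rangle-1]^+\le e^{-t/2}$.*

**Lemma 3.**

(a) *Every matrix $H$ satisfies $\|L+H\|_*\ge\|L\|_*+\langle UV^*,H\rangle+\|\mathcal P_{T^\perp}H\|_*$.*

(b) *For all $i,j$, we have $\|\mathcal P_T(e_ie_j^*)\|_F^2\le2\mu_{0ij}r/n$.*

(c) *There is a set $\mathcal D$ of at most $9^n$ unit vectors such that $\|Z\|\le2\max_{x,y\in\mathcal D}\langle Z,xy^*\rangle$ for every $n\times n$ matrix $Z$.*

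### 3.2 Primal Recovery Condition

The feasible points of (1) are the pairs $(L+H,S-H)$. Let $\Delta(H)$ be the objective at this pair minus the objective at $(L,S)$. Define

$$N(H)=\frac1\lambda\|\mathcal P_{T^\perp}H\|_*+\sum_{i,j}p_{ij}|H_{ij}|,\qquad K=\{H:N(H)=1\}.$$

Since every $p_{ij}$ is positive, $N$ is a norm and $K$ is bounded.

Let $a_{ij}=1$ if $S_{ij}>0$, and $a_{ij}=-1$ otherwise. Let $b_{ij}=1$ if $S_{ij}<0$, and $b_{ij}=-1$ otherwise. For every real $h$,

$$|S_{ij}|-|S_{ij}-h|\le a_{ij}h^++b_{ij}h^-, \tag{5}$$

because the right side equals $h$, $-h$ or $-|h|$ according as $S_{ij}$ is positive, negative or zero. Put

$$X(H)=\sum_{i,j}\Big((a_{ij}+p_{ij})H_{ij}^++(b_{ij}+p_{ij})H_{ij}^-\Big).$$

By (3) and the choice of $\lambda$, we have $|[UV^*]_{ij}|=\sqrt{\mu_{1ij}r}/n\le\lambda p_{ij}/2$. Hence Lemma 3(a) and (5) give

$$\frac{\Delta(H)}\lambda\ \ge\ \frac{\langle UV^*,H\rangle}{\lambda}+N(H)-X(H)\ \ge\ \frac12N(H)-X(H). \tag{6}$$

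If PCP fails, then $\Delta(H)\le0$ for some $H\ne0$. Since $N$ and $X$ are positively homogeneous, (6) then forces $\sup_KX\ge1/2$. Markov's inequality yields

$$\mathbb P(\text{PCP fails})\le4\,\mathbb E\Big[\sup_{H\in K}X(H)-\frac14\Big]^+. \tag{7}$$

### 3.3 Bounding the Failure Probability

The pairs $(a_{ij}+p_{ij},\,b_{ij}+p_{ij})$ are independent and lie in $[-2,2]^2$. By (4), both coordinates have nonpositive mean. Applying Lemma 1 to (7), with all $\gamma_k=2$, we get

$$\mathbb P(\text{PCP fails})\le\mathbb E\Big[8\sup_{H\in K}\langle R,H\rangle-1\Big]^+. \tag{8}$$

For $H\in K$, Hölder's inequality and Lemma 3(c) give

$$\langle R,H\rangle=\langle\mathcal P_TR,H\rangle+\langle R,\mathcal P_{T^\perp}H\rangle\le\max\Big\{\max_{i,j}\frac{|[\mathcal P_TR]_{ij}|}{p_{ij}},\ \lambda\|R\|\Big\}\le\max_{A\in\mathcal A}\langle R,A\rangle, \tag{9}$$

where $\mathcal A$ consists of two families of fixed matrices.

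- The $2n^2$ matrices $A=\pm\mathcal P_T(e_ie_j^*)/p_{ij}$. By Lemma 3(b) and (3), they satisfy $\|A\|_F^2\le1/(2048\log n)$. Lemma 2 applies with $t=32\log n$.
- The at most $81^n$ matrices $A=2\lambda xy^*$ with $x,y\in\mathcal D$. They satisfy $\|A\|_F^2=1/(256\,n\log n)$. Lemma 2 applies with $t=4n\log n$.

Combining (8) and (9), we obtain

$$\mathbb P(\text{PCP fails})\le\sum_{A\in\mathcal A}\mathbb E\,[8\langle R,A\rangle-1]^+\le2n^2\cdot n^{-16}+81^n\,n^{-2n}.$$

The numbers $\mu_{0ij}$ have average one, so (3) forces $n>4096\log n>81$. The last term is therefore at most $n^{-n}\le n^{-14}$. This proves Theorems 1 and 2. $\square$

**Remark 1.** The same proof works for every $0<\lambda\le1/(64\sqrt n)$, under the condition

$$p_{ij}>\max\Big\{64\sqrt{\frac{\mu_{0ij}r\log n}{n}},\ \frac{2\,|[UV^*]_{ij}|}{\lambda}\Big\}.$$

Taking $t=16n$ for the second family bounds the failure probability by $2n^{-14}+e^{-3n}$. At $\lambda=1/(64\sqrt n)$, the requirement involving $\mu_{1ij}$ reads $p_{ij}>128\sqrt{\mu_{1ij}r/n}$ and carries no logarithm.

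## 4 Conclusion

Exact recovery under local coherence reduces to two properties of a matrix of independent signs: its spectral norm is small, and so are the entries of its image under $\mathcal P_T$. Estimates of both kinds already occur in [3], applied to $\operatorname{sgn}(S)$, as inputs to the certificate construction. Our argument shows that they suffice by themselves. The reason is visible in (9), where $\mathcal P_TR$ is paired with $H$ itself, whose weighted $\ell_1$ norm is part of $N$. No bound on $\mathcal P_TH$ is ever needed, so no sampling operator has to be inverted, exactly or by iteration.

# Supplementary Materials

## A Proofs of Key Properties

### A.1 Proof of Lemma 1

Take the signs independent of the pairs. We replace the terms $a_kh_k^++b_kh_k^-$ by $\gamma_k\varepsilon_kh_k$ one at a time, and show that no replacement decreases the expectation.

Fix $k$. We may assume $\gamma_k>0$, since otherwise both terms vanish. Condition on the variables in all other terms, and collect those terms and $-\theta$ into a bounded function $g(h)$. Write $x=\gamma_kh_k$ and $(a,b)=(a_k,b_k)/\gamma_k\in[-1,1]^2$. We must show that

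$$\mathbb E\Big[\sup_K\,(g+ax^++bx^-)\Big]^+\le\frac{u+v}2,\qquad\text{where}\quad u=\Big[\sup_K\,(g+x)\Big]^+,\quad v=\Big[\sup_K\,(g-x)\Big]^+.$$

Replacing $x$ by $-x$ and exchanging $a$ with $b$ if necessary, assume $u\ge v$. Then the affine function

$$\ell(s)=\frac{1+s}2\,u+\frac{1-s}2\,v$$

is nondecreasing, and $\ell(a)\ge v\ge0$. At each point of $K$ there are two cases.

- If $x\ge0$, then $g+ax=\frac{1+a}2(g+x)+\frac{1-a}2(g-x)\le\ell(a)$.
- If $x<0$, then $g+b|x|\le g-x\le v\le\ell(a)$.

So the positive part of the supremum is at most $\ell(a)$. Finally, $\mathbb E\,\ell(a)=\ell(\mathbb Ea)\le\ell(0)=(u+v)/2$. $\square$

### A.2 Proof of Lemma 2

For $t\ge1$ we have $x^+\le e^{tx}$. The expectation is therefore at most

$$e^{-t}\prod_{i,j}\cosh(8tA_{ij})\le\exp\big(-t+32t^2\|A\|_F^2\big)\le e^{-t/2}.\qquad\square$$

### A.3 Proof of Lemma 3

(a) Let $U_1\Sigma_1V_1^*$ be a compact singular value decomposition of $\mathcal P_{T^\perp}H$. Since $U^*U_1=0$ and $V^*V_1=0$, the matrix $G=UV^*+U_1V_1^*$ has spectral norm one. Thus $\|L+H\|_*\ge\langle G,L+H\rangle$, and this inner product equals the claimed lower bound.

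(b) By Pythagoras' theorem,

$$\|\mathcal P_T(e_ie_j^*)\|_F^2=1-(1-\|U^*e_i\|^2)(1-\|V^*e_j\|^2)\le\|U^*e_i\|^2+\|V^*e_j\|^2.$$

(c) Let $\mathcal D$ be a maximal $1/4$-separated set of unit vectors. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal D|\le9^n$. Choose unit vectors with $x_0^*Zy_0=\|Z\|$. By maximality there are $x,y\in\mathcal D$ within distance $1/4$ of $x_0,y_0$ respectively. Then

$$\|Z\|-x^*Zy=(x_0-x)^*Zy_0+x^*Z(y_0-y)\le\|Z\|/2.\qquad\square$$

## B Proof of Theorem 3

We use Bernstein's inequality in the following form [14, Theorem 1.6]. Let $Z_k$ be finitely many independent, mean-zero $d\times d$ matrices with $\|Z_k\|\le\beta$. Suppose that $\sum_k\mathbb EZ_kZ_k^*$ and $\sum_k\mathbb EZ_k^*Z_k$ both have norm at most $\sigma^2$. Then, for $s\ge0$,

$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2/2}{\sigma^2+\beta s/3}\Big). \tag{10}$$

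### B.1 Primal Recovery Condition

Put $w_{ij}=\alpha_{ij}\Lambda_{ij}(1-\rho_{ij})$. The hypothesis says that $w_{ij}\ge2\sqrt{\mu_{ij}r}/n$. Together with Lemma 3(b), this gives

$$|[UV^*]_{ij}|\le w_{ij}/2,\qquad\|\mathcal P_T(e_ie_j^*)\|_F\le\sqrt n\,w_{ij}. \tag{11}$$

Redefine $N(H)=\|\mathcal P_{T^\perp}H\|_*+\sum_{i,j}w_{ij}|H_{ij}|$ and $K=\{H:N(H)=1\}$. By (11), every matrix in the range of $\mathcal P_T$ vanishes wherever $w_{ij}=0$. Hence $N$ is again a norm.

Let $\eta_{ij}$ be the indicator of $(i,j)\in O$. With $a_{ij},b_{ij}$ as in (5), set

$$Y(H)=\sum_{i,j}\Lambda_{ij}\eta_{ij}\big(a_{ij}H_{ij}^++b_{ij}H_{ij}^-\big),\qquad\text{so that}\qquad\mathbb EY(H)=-\sum_{i,j}w_{ij}|H_{ij}|.$$

The feasible points are the pairs $(L+H,S-\mathcal P_OH)$. By Lemma 3(a), (5) and (11), the objective at such a pair exceeds its value at $(L,S)$ by at least $N(H)/2-\big(Y(H)-\mathbb EY(H)\big)$. Let $Y'$ be defined from an independent copy $(\eta',a',b')$ of $(\eta,a,b)$. Arguing as for (7) and then using Jensen's inequality, we get

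$$\mathbb P(\text{failure})\le4\,\mathbb E\Big[\sup_K(Y-\mathbb EY)-\frac14\Big]^+\le4\,\mathbb E\Big[\sup_K(Y-Y')-\frac14\Big]^+.$$

### B.2 Bounding the Failure Probability

Condition on $\zeta=\eta+\eta'$. The coefficient pairs of $Y-Y'$ remain independent across positions. They have mean zero by symmetry between the two copies, and their coordinates are bounded in absolute value by $\Lambda_{ij}\zeta_{ij}$. Put $B=\Lambda\circ\zeta\circ R$, with $R$ independent of $\zeta$. Lemma 1, followed by Hölder's inequality as in (9), gives

$$\mathbb P(\text{failure})\le4\,\mathbb E\Big[W-\frac14\Big]^+,\qquad W=\max\Big\{\|B\|,\ \max_{k,l:\,w_{kl}>0}\frac{|[\mathcal P_TB]_{kl}|}{w_{kl}}\Big\}.$$

Unconditionally, the entries of $B$ are independent and have mean zero. Since $\zeta_{ij}\le2$ and $\mathbb E\zeta_{ij}^2\le4\alpha_{ij}$, they satisfy

$$|B_{ij}|\le2\Lambda_{ij}\le\frac2{\log^2n},\qquad\mathbb EB_{ij}^2\le\frac4{n\log^2n}.$$

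Thus (10) applies to $B=\sum_{i,j}B_{ij}e_ie_j^*$ with $d=n$, $\beta=2/\log^2n$ and $\sigma^2=4/\log^2n$.

Next, $[\mathcal P_TB]_{kl}/w_{kl}=\sum_{i,j}A_{ij}B_{ij}$, where $A=\mathcal P_T(e_ke_l^*)/w_{kl}$. By (11), we have $\|A\|_F^2\le n$ and $|A_{ij}|=|\langle\mathcal P_T(e_ie_j^*),A\rangle|\le nw_{ij}$. It follows that $|A_{ij}B_{ij}|\le2nw_{ij}\Lambda_{ij}\le2/\log^2n$. So (10) applies to this scalar sum with $d=1$ and the same $\beta$ and $\sigma^2$.

For $s\ge1/4$ we have $\sigma^2+\beta s/3\le17s/\log^2n$. A union bound gives $\mathbb P(W\ge s)\le4n^2e^{-s(\log^2n)/34}$. Integrating over $s\ge1/4$, we conclude that

$$\mathbb P(\text{failure})\le\frac{544\,n^2}{\log^2n}\,e^{-(\log^2n)/136}\le cn^{-10}$$

for an absolute constant $c$. $\square$
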